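\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\bf An elementary proof of asymptotic normality\\ for the skew true INAR(1) process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skew true INAR(1) process of \citet{bb13} is an autoregression on $\mathbb Z$ with skew discrete Laplace marginals. Their main result is the strong consistency and asymptotic normality, with explicit variance, of the least squares estimator of the thinning parameter. We give a short self-contained proof that uses no ergodic theory, no classification of Markov chains and no martingale central limit theorem. It consists of one coupling and one second-order Taylor expansion, and it also reduces the variance to a closed form. The same argument covers the moment estimators of the other two parameters. For these we correct the stated asymptotic covariance matrix, which is wrong whenever the thinning parameter is positive.\\

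\noindent{\it Keywords:} Integer-valued time series; Thinning operator; Conditional least squares; Coupling; Asymptotic normality.
\end{abstract}

\section{Introduction}

A convenient way to build a time series on $\mathbb Z$ is to subtract one count autoregression from another. \citet{free10} did this with Poisson processes of order one. \citet{bb13} (in short BB) used the geometric processes of \citet{ristic09} and obtained the skew true INAR(1) process (in short STINAR), whose marginals are the skew discrete Laplace laws of \citet{koin06}. A closely related model was studied by \citet{nastic16}.

The main result of BB is their Proposition 4.1, on the conditional least squares estimator $\widehat\alpha$ of the thinning parameter (we refer throughout to the arXiv text). Its proof has three inputs: the ergodicity of the process, two general theorems of \citet{tjostheim86}, and a conditional variance extracted from a conditional characteristic function. Such an argument is standard for branching processes with immigration; see \citet{klne78} and, for a recent instance, \citet{bouzar23}. The simplest version known to us avoids the general theorems by writing $\widehat\alpha-\alpha$ as a ratio. It still has to establish ergodicity, and then to invoke Birkhoff's theorem and the martingale central limit theorem of \citet{bill61} and \citet{ibra63}.

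The purpose of this paper is to keep the ratio and remove the rest. Two copies of the process driven by the same noise merge geometrically fast, and this solves a Poisson equation. Used once, the equation gives the strong law. Used again, for the squared increments, it gives a scalar linear recursion for the characteristic function, from which the normal limit is read off. The gains are the following.
\begin{itemize}
\item {\it No limit theorem for dependent variables is quoted.} Beyond conditional expectation and the usual moment inequalities, the proof for $\widehat\alpha$ needs only the Borel--Cantelli lemma, L\'evy's continuity theorem and Slutsky's lemma. No result of BB is used.
\item {\it No conditional characteristic function is computed.} The asymptotic variance comes from the third moments of two independent geometric variables.
\item {\it The observed process need not be Markovian.} BB regard it both as a difference of two chains and as a Markov chain. We prove the result under each reading.
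\item {\it One argument serves all three estimators.} This supplies a proof, omitted in BB, of their Proposition 4.3, with a corrected covariance matrix.
\end{itemize}

The individual devices are known. Contraction in the mean of random maps underlies the limit theorems of \citet{wushao04}, who proceed by martingale approximation, and of \citet{hehe04}, who use spectral perturbation. The passage from a Poisson equation to a martingale is due to \citet{goli78}. The correcting factor in our characteristic function is a discrete-time perturbed test function in the manner of \citet{psv77}, and the strong law is the classical subsequence argument; compare \citet{etemadi81}. Our contribution is to combine them into a complete proof for this model. The combination is short because the states are integers and all moments are finite.

Section \ref{process} constructs the process, and Section \ref{sums} treats its partial sums. The estimators are studied in Section \ref{estimation}. Sections \ref{simulation} and \ref{application} compare our formulas with the simulations and the data analysis of BB.

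\section{STINAR(1) process}\label{process}

Let $\mathbb N=\{0,1,\ldots\}$. The geometric law with mean $\lambda$ gives mass $\lambda^k/(1+\lambda)^{k+1}$ to $k\in\mathbb N$. Its variance is $\lambda(1+\lambda)$ and its third central moment is $\lambda(1+\lambda)(1+2\lambda)$. Fix $\mu_1,\mu_2>0$ and $0\leq\alpha\leq\min_j\mu_j/(1+\mu_j)$, which covers the whole parameter range of the model, and put
$$\mu=\mu_1-\mu_2,\qquad \sigma_j^2=\mu_j(1+\mu_j),\qquad \sigma^2=\sigma_1^2+\sigma_2^2,\qquad m=\frac{\mu_1\mu_2}{1+\mu_1+\mu_2}.$$

Let $\pi$ be the law of a pair $(X,Y)$ of independent geometric variables with means $\mu_1$ and $\mu_2$. Then $Z=X-Y$ is skew discrete Laplace, with mean $\mu$ and variance $\sigma^2$. Write $z^\pm=\max(\pm z,0)$ and $p_j=\mu_j/(1+\mu_j)$. The factorization
$$P(Z=z,\ \min(X,Y)=k)=(1-p_1)(1-p_2)\,p_1^{z^+}p_2^{z^-}\,(p_1p_2)^k$$
gives a classical fact \citep[see][]{ferg65}:
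\begin{equation}\label{min}
\min(X,Y)\ \mbox{is independent of $Z$ and geometric with mean $m$.}
\end{equation}

One step of the two latent processes is the random map
$$T_t(x,y)=\Big(\sum_{j=1}^xA_{tj}+\epsilon_t,\ \sum_{j=1}^yB_{tj}+\eta_t\Big),\qquad t\geq1.$$
All the variables here are independent, and the $A_{tj}$ and $B_{tj}$ are geometric with mean $\alpha$. The innovations $\epsilon_t$ and $\eta_t$ have, by the definition of the model, the laws for which $T_t$ preserves $\pi$; each is a mixture of two geometric laws \citep{ristic09}. Taking means gives $E(\epsilon_t-\eta_t)=(1-\alpha)\mu$. We put $\sigma_\varepsilon^2=\Var(\epsilon_t-\eta_t)$.

BB specify their thinning operator only in distribution, and a function of a Markov chain need not be Markovian. We therefore allow the latent pair either to be kept or to be redrawn, given its difference, after each step. Let the $G_t$ be further independent geometric variables with mean $m$, and set
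$$K_t(x,y)=\big((x-y)^++G_t,\ (x-y)^-+G_t\big).$$
This map leaves $x-y$ unchanged, and it preserves $\pi$ by (\ref{min}).

\begin{definition}\label{def} (STINAR(1) process)
Take $\Phi_t=T_t$ for all $t$ (latent version) or $\Phi_t=K_t\circ T_t$ for all $t$ (Markov version). Let $V_0\sim\pi$ be independent of these maps and let $V_t=\Phi_t(V_{t-1})$. Writing $V_t=(X_t,Y_t)$, the STINAR(1) process is $Z_t=X_t-Y_t$.
\end{definition}

\begin{remark}
The latent version is the difference of two independent processes of \citet{ristic09}. In the Markov version, $\{Z_t\}$ is the stationary Markov chain with the same law of $(Z_0,Z_1)$. Everything below holds for both.
\end{remark}

Let $\F_t=\sigma(V_0,\ldots,V_t)$. The maps $\Phi_t$ are iid, so $\{V_t\}$ is a stationary Markov chain. We need two of its properties. First, with $|\cdot|$ denoting the $\ell^1$ norm,
\begin{equation}\label{contract}
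E|\Phi_t(v)-\Phi_t(v')|\leq\alpha|v-v'|,\qquad v,v'\in\mathbb N^2.
\end{equation}
Indeed, $|T_t(v)-T_t(v')|$ is a sum of $|v-v'|$ variables with mean $\alpha$, and $|K_t(v)-K_t(v')|=|(x-y)-(x'-y')|\leq|v-v'|$.

Second, given $\F_{t-1}$, the variable $Z_t$ is $\epsilon_t-\eta_t$ plus $X_{t-1}$ and minus $Y_{t-1}$ independent geometric variables with mean $\alpha$. Hence the residual $e_t=Z_t-\mu-\alpha(Z_{t-1}-\mu)$ satisfies
\begin{equation}\label{resid}
E(e_t|\F_{t-1})=0,\qquad E(e_t^2|\F_{t-1})=\sigma_\varepsilon^2+\alpha(1+\alpha)(X_{t-1}+Y_{t-1}).
\end{equation}

\section{Coupling and partial sums}\label{sums}

Call a real sequence $U_t=f(V_{t-1},V_t)$, $t\geq1$, {\it regular} if $U_1$ has finite moments of all orders. Sums and products of regular sequences are regular, and so is every polynomial in $Z_{t-1}$ and $Z_t$. We write $\|\cdot\|_p$ for the $L^p$ norm, $1\leq p<\infty$.

\begin{proposition}\label{poisson}
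If $\{U_t\}$ is regular, there is a function $g$, with finite moments of all orders under $\pi$, such that
$$E\big(U_t+g(V_t)\,\big|\,\F_{t-1}\big)=EU_1+g(V_{t-1}),\qquad t\geq1.$$
\end{proposition}

\noindent{\bf Proof.} Apply the same maps $\Phi_t$ to an independent starting point $V_0'\sim\pi$, obtaining $V_t'$ and $U_t'$. Distinct states are at distance at least one, so (\ref{contract}) gives
$$P(V_k\neq V_k')\leq E|V_k-V_k'|\leq C\alpha^k,\qquad C=E|V_0-V_0'|.$$
For $k\geq0$ put $g_k(V_0)=E(U_{k+1}|V_0)-EU_1$. As $U'_{k+1}$ is independent of $V_0$, this equals $E(U_{k+1}-U'_{k+1}|V_0)$. The difference $U_{k+1}-U'_{k+1}$ vanishes when $V_k=V_k'$, so the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{decay}
\|g_k(V_0)\|_p\leq2\|U_1\|_{2p}\,(C\alpha^k)^{1/(2p)}.
\end{equation}
Thus $g=\sum_{k\geq0}g_k$ converges in every $L^p(\pi)$. By the Markov property, $E(U_t|\F_{t-1})=EU_1+g_0(V_{t-1})$ and $E(g_k(V_t)|\F_{t-1})=g_{k+1}(V_{t-1})$. Adding these identities proves the claim. $\square$

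\begin{proposition}\label{limit}
If $\{U_t\}$ is regular, then:\\
(i) the limit $\tau^2=\lim_n n^{-1}\Var(\sum_{t=1}^nU_t)$ exists and is finite;\\
(ii) $n^{-1}\sum_{t=1}^nU_t\to EU_1$ almost surely;\\
(iii) $n^{-1/2}\sum_{t=1}^n(U_t-EU_1)\tod N(0,\tau^2)$.
\end{proposition}

\noindent{\bf Proof.} (i) With $g$ as above, $D_t=U_t-EU_1+g(V_t)-g(V_{t-1})$ is regular and $E(D_t|\F_{t-1})=0$. The $D_t$ are therefore orthogonal, and $S_n=\sum_{t=1}^nD_t$ has variance $nED_1^2$. Since
\begin{equation}\label{telescope}
\sum_{t=1}^n(U_t-EU_1)-S_n=g(V_0)-g(V_n)
\end{equation}
is bounded in $L^2$, (i) holds with $\tau^2=ED_1^2$.

(ii) Treating $U_t^+$ and $U_t^-$ separately, we may assume $U_t\geq0$. By (i), the average at $n=k^2$ has variance $O(k^{-2})$. Chebyshev's inequality and the Borel--Cantelli lemma give convergence along the squares. The sums are nondecreasing in $n$ and $(k+1)^2/k^2\to1$, so the whole sequence converges.

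(iii) Apply Proposition \ref{poisson} again, now to $D_t^2$. It gives $H_t=h(V_t)$, with all moments finite, such that
\begin{equation}\label{second}
E(D_t^2+H_t|\F_{t-1})=\tau^2+H_{t-1}.
\end{equation}
For $|\theta|\leq1$ define
$$\varphi_t=E\big[e^{i\theta S_t}\big(1-\tfrac12\theta^2H_t\big)\big],\qquad t\geq0,$$
where $S_0=0$. By Taylor's formula,
$$e^{i\theta D_t}\big(1-\tfrac12\theta^2H_t\big)=1+i\theta D_t-\tfrac12\theta^2(D_t^2+H_t)+r_t,\qquad |r_t|\leq|\theta|^3\big(|D_t|^3+|D_tH_t|\big).$$
Multiply by $e^{i\theta S_{t-1}}$, condition on $\F_{t-1}$ and use (\ref{second}). This gives
\begin{align*}
\varphi_t&=E\big[e^{i\theta S_{t-1}}\big(1-\tfrac12\theta^2\tau^2-\tfrac12\theta^2H_{t-1}\big)\big]+O(|\theta|^3)\\
&=\big(1-\tfrac12\theta^2\tau^2\big)\varphi_{t-1}+O(|\theta|^3),
\end{align*}
since the two main terms differ by at most $\theta^4\tau^2E|H_0|/4$. By stationarity, the implied constants depend on neither $t$ nor $\theta$.

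Now fix $s\in\mathbb R$ and take $\theta=s/\sqrt n$. For large $n$ the factor $1-\theta^2\tau^2/2$ lies in $[0,1]$, and $n$ iterations yield
$$\varphi_n=\Big(1-\frac{s^2\tau^2}{2n}\Big)^n\varphi_0+O(n^{-1/2}).$$
Here $\varphi_0=1+O(n^{-1})$ and $\varphi_n=Ee^{isS_n/\sqrt n}+O(n^{-1})$. Hence $Ee^{isS_n/\sqrt n}\to e^{-s^2\tau^2/2}$, and (iii) follows from L\'evy's continuity theorem and (\ref{telescope}). $\square$

\section{Estimation and inference}\label{estimation}

Suppose that $Z_1,\ldots,Z_n$ are observed, and write $\langle U_t\rangle=(n-1)^{-1}\sum_{t=2}^nU_t$. The two least squares estimators of BB can be written together as
$$\widehat\alpha=\frac{\langle(Z_{t-1}-c_n)Z_t\rangle}{\langle(Z_{t-1}-c_n)Z_{t-1}\rangle},$$
where $c_n=\langle Z_{t-1}\rangle$ in general and $c_n=0$ in the symmetric model $\mu=0$. Any value may be assigned when the denominator vanishes. The next statement is Proposition 4.1 of BB, with the closed form (\ref{nu2}) added.

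\begin{proposition}\label{main}
In both cases $\widehat\alpha\to\alpha$ almost surely and $\sqrt n(\widehat\alpha-\alpha)\tod N(0,\nu^2)$, where
\begin{align}
\nu^2&=\frac{\sigma_\varepsilon^2+2\alpha(1+\alpha)m}{\sigma^2}+\frac{\alpha(1+\alpha)}{\sigma^4}\big[E|Z|^3-2\mu E(\sgn(Z)Z^2)+\mu^2E|Z|\big]\label{nu1}\\
&=1-\alpha^2+\alpha(1+\alpha)\,\frac{(1+2\mu_1)\sigma_1^2+(1+2\mu_2)\sigma_2^2}{\sigma^4}.\label{nu2}
\end{align}
\end{proposition}

\noindent{\bf Proof.} Substitute $Z_t=\alpha Z_{t-1}+(1-\alpha)\mu+e_t$. In both cases $\mu\langle Z_{t-1}-c_n\rangle=0$, so
$$\widehat\alpha-\alpha=\frac{\langle(Z_{t-1}-\mu)e_t\rangle+(\mu-c_n)\langle e_t\rangle}{\langle Z_{t-1}^2\rangle-c_n^2}.$$
Every sequence averaged here is regular, and by stationarity Proposition \ref{limit} applies to sums starting at $t=2$. By part (ii) and (\ref{resid}), almost surely $c_n\to\mu$, the denominator tends to $\sigma^2>0$ and the numerator tends to $0$. This is the strong consistency.

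By part (iii), $\sqrt n\langle e_t\rangle$ is bounded in probability, so $\sqrt n(\mu-c_n)\langle e_t\rangle\to0$ in probability. The terms $(Z_{t-1}-\mu)e_t$ are centred and orthogonal by (\ref{resid}), so for them $\tau^2$ equals $R=E[(Z_0-\mu)^2e_1^2]$. Part (iii) and Slutsky's lemma give the normal limit, with $\nu^2=R/\sigma^4$. By (\ref{resid}),
$$R=E\big[(Z-\mu)^2\{\sigma_\varepsilon^2+\alpha(1+\alpha)(X+Y)\}\big].$$
Since $X+Y=|Z|+2\min(X,Y)$, fact (\ref{min}) allows us to replace $X+Y$ by $|Z|+2m$. Expanding $(Z-\mu)^2|Z|$ gives (\ref{nu1}).

For (\ref{nu2}), put $\widetilde X=X-\mu_1$ and $\widetilde Y=Y-\mu_2$. The expression in braces has mean $Ee_1^2=(1-\alpha^2)\sigma^2$, because $Z_1-\mu=\alpha(Z_0-\mu)+e_1$ is an orthogonal sum. Hence
$$R=(1-\alpha^2)\sigma^4+\alpha(1+\alpha)E\big[(\widetilde X-\widetilde Y)^2(\widetilde X+\widetilde Y)\big],$$
and by independence the last expectation is $E\widetilde X^3+E\widetilde Y^3$. $\square$\\

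This completes the proof of the main result, and we turn to $\mu_1$ and $\mu_2$. By (\ref{min}),
$$a\equiv EZ^+=\mu_1-m,\qquad b\equiv EZ^-=\mu_2-m,\qquad ab=m(1+m).$$
Thus $m=q(a,b)$, where $q(x,y)=(\sqrt{1+4xy}-1)/2$. If $a_n$ and $b_n$ are the sample means of $Z_t^+$ and $Z_t^-$ over $1\leq t\leq n$, the moment estimators are
\begin{equation}\label{muhat}
\widehat\mu_1=a_n+q(a_n,b_n),\qquad\widehat\mu_2=b_n+q(a_n,b_n).
\end{equation}

\begin{remark}
These are the estimators (11)--(12) of BB, which come from \citet{koin06}. For $x=a_n\geq y=b_n$ they are defined there as $F_j/(1-F_j)$, where, in terms of $q=q(x,y)$,
$$1-F_1=\frac{1+q-y}{(1+q)(1+x-y)},\qquad 1-F_2=\frac{1+q-y}{1+q+xy-y^2}.$$
As $xy=q(1+q)$, the denominators equal $(1+q-y)(1+q+x)$ and $(1+q-y)(1+q+y)$. This gives (\ref{muhat}), and the case $a_n<b_n$ is symmetric.
\end{remark}

\begin{proposition}\label{means}
Define
$$\psi(z)=(z^+,z^-)+\frac{bz^++az^-}{1+2m}\,(1,1),\qquad\Gamma_k=\Cov\big(\psi(Z_0),\psi(Z_k)\big).$$
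Then $(\widehat\mu_1,\widehat\mu_2)\to(\mu_1,\mu_2)$ almost surely, and
$$\sqrt n\,(\widehat\mu_1-\mu_1,\widehat\mu_2-\mu_2)\tod N(0,\Sigma^*),\qquad\Sigma^*=\Gamma_0+\sum_{k\geq1}(\Gamma_k+\Gamma_k^\top),$$
where the series converges geometrically. In particular,
\begin{equation}\label{diff}
\sqrt n\,(\widehat\mu_1-\widehat\mu_2-\mu)\tod N\Big(0,\ \sigma^2\,\frac{1+\alpha}{1-\alpha}\Big).
\end{equation}
\end{proposition}

\noindent{\bf Proof.} By Proposition \ref{limit}, $(a_n,b_n)\to(a,b)$ almost surely, with error $O_P(n^{-1/2})$. Consistency follows from the continuity of $q$. The gradient of $q$ at $(a,b)$ is $(b,a)/(1+2m)$, so
$$(\widehat\mu_1-\mu_1,\widehat\mu_2-\mu_2)=\frac1n\sum_{t=1}^n\big(\psi(Z_t)-E\psi(Z)\big)+o_P(n^{-1/2}).$$
By (\ref{decay}) with $p=2$, applied to each coordinate of $\psi(Z_t)$, the $\Gamma_k$ decay geometrically. Therefore $n^{-1}\Var(\sum_{t=1}^n\psi(Z_t))\to\Sigma^*$. Proposition \ref{limit}(iii), applied to every linear combination of the two coordinates, gives the joint limit. Finally, $\psi_1(z)-\psi_2(z)=z$, and (\ref{resid}) implies $\Cov(Z_0,Z_k)=\alpha^k\sigma^2$. Summing these covariances gives (\ref{diff}). $\square$

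\begin{remark}\label{wrong}
In our notation, the covariance matrix in Proposition 4.3 of BB is
$$\Sigma=\begin{pmatrix}\sigma_1^2&0\\0&\sigma_2^2\end{pmatrix}+\frac{\sigma_1^2\sigma_2^2}{(1+\mu_1)(1+\mu_2)+\mu_1\mu_2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
It assigns to $\widehat\mu_1-\widehat\mu_2$, which by (\ref{muhat}) is the sample mean, the asymptotic variance $\sigma^2$ of independent observations. By (\ref{diff}), it is incorrect for every $\alpha>0$, under either version of the process.
\end{remark}

\section{Simulation issues}\label{simulation}

The Monte Carlo study of BB offers a check on these formulas. Table \ref{tab} sets their mean squared errors beside the corresponding asymptotic values. Those of $\widehat\alpha$ agree with (\ref{nu2}). Those of $\widehat\mu_1$ grow with $\alpha$ while $\Sigma_{11}/n$ stays fixed, in line with Remark \ref{wrong}.

\begin{table}[!htbp]
\centering
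\caption{Mean squared errors from Table 1 of BB and asymptotic values, for $(\mu_1,\mu_2)=(3,3)$ and $n=400$.}\label{tab}
\begin{tabular}{ccccc}
\hline
$\alpha$&MSE of $\widehat\alpha$&$\nu^2/n$&MSE of $\widehat\mu_1$&$\Sigma_{11}/n$\\ \hline
0.1&0.0026&0.0026&0.0500&0.0444\\
0.3&0.0026&0.0026&0.0686&0.0444\\
0.5&0.0024&0.0024&0.1077&0.0444\\
0.7&0.0022&0.0021&0.2064&0.0444\\ \hline
\end{tabular}
\end{table}

\section{Application}\label{application}

For the Swedish population series ($n=100$), BB report $\widehat\alpha=0.465$, $\widehat\mu_1=8.883$ and $\widehat\mu_2=2.193$. Inserting these values in (\ref{nu2}) reproduces their standard error $0.0955$ for $\widehat\alpha$. By (\ref{diff}), their $95\%$ interval $(4.78,\,8.60)$ for $\mu$ should be widened to $(3.53,\,9.85)$. The wider interval still excludes zero, so their rejection of $\mu_1=\mu_2$ stands.

\end{document}
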